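\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\X{\mathbf{X}}
\def\x{\mathbf{x}}
\def\Od{\mathbb{O}}
\def\Ball{\mathbb{B}}
\newcommand{\ACORE}{\texttt{ACORE}}
\newcommand{\BFF}{\texttt{BFF}}

\title{The Limits of Calibration in Likelihood-Free Frequentist Inference:\\
Confidence Sets from Learned Odds and the Curl of the Score Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In likelihood-free frequentist inference (LF2I), a classifier learns the odds of a single observation, the odds are multiplied over $n$ observations, and critical values are calibrated by simulation. Calibration restores coverage whatever the error of the classifier. We ask how much precision it can restore. We consider all confidence sets that are level sets of the learned likelihood times a weight. These include \ACORE{} and \BFF{} with any critical values, and highest-density regions under any prior and temperature. Let $s(\theta)$ be the mean of the learned score at $\theta\in[0,1]^d$. Under regularity conditions, the smallest expected volume of such a set with coverage at every $\theta$ is, for all $n$ and up to constant factors,
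\[
n^{-d/2}+\inf_u\int|s-\nabla u|^d .
\]
With one parameter, a suitable prior therefore restores the root-$n$ rate. With two or more, it does so only if $s$ has no curl, and sets that shrink lose all coverage where the curl is nonzero. For a curl of size $\kappa$, the volume floor is of order $\kappa^d$. If coverage is required only on average, the floor is exponentially small in $\kappa^{-1/2}$, and this order is also sharp. A path correction to the odds ratio leaves the class of level sets and removes the floor.
\end{abstract}

\section{Introduction}\label{sec:intro}

A confidence set should contain the true parameter, and it should shrink as data accumulate. When the model is available only as a simulator,\footnote{\textbf{Notation.} The simulator $F_\theta$ has density $p(\cdot|\theta)$, and $\D=\{\X_1,\dots,\X_n\}$ is an i.i.d.\ sample from it. We write $\P_\theta$ and $\E_\theta$ for probability and expectation over $\D$. The letter $\theta$ denotes the true parameter and $t$ a candidate value. The symbol $|\cdot|$ is the Euclidean norm of a vector or the Lebesgue measure of a set, and $\|\cdot\|$ is the operator norm. Integrals without a stated domain are over $\Theta$.} these two demands are usually met by separate devices. A classifier supplies an approximate likelihood for one observation \cite{cranmer,hermans}, which is multiplied over the sample. A Neyman construction on further simulations then supplies coverage. Dalmasso, Masserano, Zhao, Izbicki and Lee \cite{lf2i} organized this division of labor into \emph{likelihood-free frequentist inference} (LF2I). They study two statistics built from the learned odds: \ACORE{} \cite{acore}, which normalizes by a maximum, and \BFF{}, which normalizes by an average.

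In LF2I the quality of the classifier affects the size of the sets but not their validity. The available theory for size either fixes $n$ and lets the classifier improve, or trains the classifier on entire data sets \cite[Theorems 5--7]{lf2i}. It does not describe one imperfect classifier used on many observations. We address two questions about that setting.

\medskip\noindent\textbf{i)} Suppose that the classifier is fixed, and that the analyst has unlimited simulations with which to choose the normalization, the prior and the critical values. How small can a valid confidence set be made?

\medskip\noindent\textbf{ii)} LF2I asks for coverage at every $\theta$, whereas Bayesian calibration yields coverage on average over $\theta$. What does the stronger demand cost when the likelihood is learned?

\paragraph{Novelty and significance}
The answers depend on the \emph{score bias} $s(\theta)$, the mean under $F_\theta$ of the gradient of the learned log-odds at $\theta$. It is a vector field on the parameter space, and it vanishes for exact odds. It is known that this bias accumulates with $n$, and that a field of this kind need not be a gradient (Section~\ref{sec:related}). To our knowledge, the resulting limit on calibrated confidence sets has not been determined. We obtain three results, each valid for every $n$.

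\medskip\noindent\textbf{i) Calibration can remove the gradient part of the bias, and no more} (Theorem~\ref{thm:local}). The best valid level set has expected volume of order $n^{-d/2}+\inf_u\int|s-\nabla u|^d$. The second term vanishes when $d=1$. When $d\ge2$ it is a floor that no amount of observed data or calibration data can lower.

\medskip\noindent\textbf{ii) Average coverage is exponentially cheaper, but has a floor too} (Theorem~\ref{thm:avg}). For a curl of size $\kappa$, the floor drops from order $\kappa^d$ to between $e^{-C/\sqrt\kappa}$ and $e^{-c/\sqrt\kappa}$. Level sets whose volume tends to zero have coverage tending to zero, in measure, wherever the curl is nonzero (Corollary~\ref{cor:zero}).

\medskip\noindent\textbf{iii) The floor comes from the form of the sets} (Theorem~\ref{thm:stat}). Unmodified \ACORE{} and \BFF{} pay for all of $s$. Subtracting a line integral of $s$ from the log odds ratio gives valid sets of volume $O(n^{-d/2})$ from the same classifier, in every dimension.

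\medskip
The first formula has a simple heuristic. Multiply the learned likelihood by a smooth weight $e^{-nu}$. To contain $\theta$, a level set must contain every value that is ranked above $\theta$. For large $n$ those values fill a region of diameter about $|s(\theta)-\nabla u(\theta)|$. The difficulty is that the weight need not be smooth and may change with $n$. Rough weights do matter, since they produce the exponential gain in ii). The main work is to show that they gain only a constant factor when coverage is required everywhere.

\section{Confidence Sets from Learned Odds}\label{sec:setting}

Throughout, $\Theta=[0,1]^d$, the proposal distribution is uniform, and $\alpha\in(0,1)$ is fixed. All functions are Borel measurable.

\paragraph{Odds and test statistics}
A classifier trained on $B$ simulations to distinguish $F_t$ from a reference distribution $G$ gives estimated odds $\widehat\Od(\x;t)>0$. With balanced classes, the exact odds are $\Od(\cdot;t)=dF_t/dG$. We condition on the training sample and write
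\[
\ell(\x;t)=\log\widehat\Od(\x;t),\qquad \ell_n(t)=\frac1n\sum_{i=1}^n\ell(\X_i;t).
\]
We never use the way in which $\ell$ was obtained, so it may also be a learned log-likelihood. For the null value $t$, the \ACORE{} and \BFF{} statistics are
\[
\widehat\Lambda(\D;t)=n\ell_n(t)-n\sup_{t'}\ell_n(t'),\qquad
\widehat\tau(\D;t)=\frac{e^{n\ell_n(t)}}{\int e^{n\ell_n(t')}\,dt'} .
\]
The LF2I confidence set retains $t$ when the statistic is at least a critical value $C_t$.

\paragraph{Level sets}
We call a confidence set a \emph{level set} if it has the form
\begin{equation}\label{eq:level}
R(\D)=\{t\in\Theta:\ b(t)<\infty,\ \ell_n(t)-b(t)\ge a(\D)\}.
\end{equation}
Here $b:\Theta\to\R\cup\{\infty\}$ is any function, and $a$ is any statistic with values in $[-\infty,\infty]$, possibly randomized. Both may depend on $n$, on the classifier and on the true family $(F_\theta)$.

\ACORE{} has $a=\sup\ell_n$ and $b(t)=C_t/n$. \BFF{} has $a=n^{-1}\log\int e^{n\ell_n}$ and $b(t)=n^{-1}\log C_t$. A different prior in the denominator of \BFF{} only changes $a$. The class also contains the highest-density regions of every tempered posterior proportional to $\pi(t)e^{\beta n\ell_n(t)}$, $\beta>0$, even if the credibility level depends on the data.

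\paragraph{Coverage and volume}
A set is \emph{valid} if $\P_\theta(\theta\in R)\ge1-\alpha$ for every $\theta$. It has \emph{average coverage} if $\int\P_\theta(\theta\in R)\,d\theta\ge1-\alpha$. We measure its size by
\[
V(R)=\int\E_\theta|R(\D)|\,d\theta=\iint\P_\theta(t\in R)\,dt\,d\theta .
\]
Thus $1-V(R)$ is the average power of the associated tests \cite{pratt}. Let $V_n^{\rm valid}$ and $V_n^{\rm avg}$ be the infima of $V(R)$ over level sets that are valid, or have average coverage, respectively.

\section{The Score Bias and Its Correction}\label{sec:bias}

\subsection{The Score Bias}

Suppose that $\ell(\x;t)$ is continuously differentiable in $t$, and define
\[
m(\theta,t)=\E_\theta\nabla_t\ell(\X;t),\qquad s(\theta)=m(\theta,\theta),\qquad
\Delta(s)=\inf_{u\in C^1(\Theta)}\int|s-\nabla u|^d .
\]
For $d=1$, every continuous $s$ has $\Delta(s)=0$. When $s$ is $C^1$, its \emph{curl} is the matrix $\Omega$ with entries $\Omega_{ij}=\partial_is_j-\partial_js_i$. Then $\Delta(s)=0$ if and only if $\Omega\equiv0$, because a curl-free field on a cube is a gradient and an $L^d$ limit of gradients has zero distributional curl. If derivatives may be taken under the expectation,
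\[
\Omega_{ij}(\theta)=\E_\theta\big[\partial_i\log p(\X|\theta)\,\partial_j\ell(\X;\theta)-\partial_j\log p(\X|\theta)\,\partial_i\ell(\X;\theta)\big].
\]
So the curl measures the asymmetry of the cross-covariance between the true and learned scores. For exact odds this cross-covariance is the Fisher information. For estimated odds it need not be symmetric.

\subsection{Path-Corrected Test Statistics}\label{sec:corrected}

For a continuous vector field $v$ on $\Theta$, denote its integral along a segment by
\[
v[x,y]=\int_0^1v\big(x+z(y-x)\big)\cdot(y-x)\,dz .
\]
We correct the averaged log odds ratio to
\[
H(t,t')=\ell_n(t')-\ell_n(t)-v[t,t'],
\]
and eliminate $t'$ by maximizing or by averaging:
\begin{equation}\label{eq:T}
T(t)=\sup_{t'}H(t,t')\qquad\text{or}\qquad T(t)=\frac1n\log\Big(n^{d/2}\int e^{nH(t,t')}\,dt'\Big).
\end{equation}
For either choice, set
\[
k(t)=\inf\{z:\P_t(T(t)>z)\le\alpha\},\qquad R_v(\D)=\{t:T(t)\le k(t)\}.
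\]
The set $R_v$ is valid for every $v$.

For $v=0$ it is the \ACORE{} or \BFF{} set with exact critical values. For $v=\nabla u$ it is still a level set, with $b=u-k$, and its averaged version is the \BFF{} set with prior proportional to $e^{-nu}$. For other $v$ it need not be a level set. In practice $v$ would be a regression estimate of $s$, fitted to simulated pairs $(\theta_i,\nabla_t\ell(\X_i;\theta_i))$. This regression has $d$ covariates whatever the dimension of $\X$.

\section{Theoretical Guarantees}\label{sec:theory}

We need a smoothness condition and an identifiability condition. All proofs are in the appendices.

\begin{Assumption}[Regularity]\label{ass:reg}
There is $L<\infty$ such that, for all $\theta,\theta',t,t'\in\Theta$ and $n\ge1$:
\begin{itemize}
\item[(a)] $|m(\theta,t)-m(\theta',t')|\le L(|\theta-\theta'|+|t-t'|)$;
\item[(b)] the variable $\xi=\sup_t|\nabla\ell_n(t)-m(\theta,t)|$ satisfies $\E_\theta\,\xi^d\le(L/\sqrt n)^d$;
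\item[(c)] $\mathrm{KL}(F_\theta,F_t)\le L|\theta-t|^2$.
\end{itemize}
\end{Assumption}

Part (b) is a standard empirical process bound. It holds if $\nabla_t\ell(\x;\cdot)$ has a supremum and a Lipschitz constant whose moments of order $\max(d,2)$ are bounded uniformly in $\theta$ \cite[Section 2.14]{vdvw}.

\begin{Assumption}[Identifiability]\label{ass:id}
There is $\mu>0$ such that, for all $\theta,t\in\Theta$,
\[
Q(\theta,t):=s[\theta,t]-\E_\theta\{\ell(\X;t)-\ell(\X;\theta)\}\ \ge\ \mu|t-\theta|^2 .
\]
\end{Assumption}

For exact odds, $Q$ is the Kullback--Leibler divergence. Changing $m$ by a function that is $\varepsilon$-Lipschitz in $\theta$ changes $Q$ by at most $\varepsilon|t-\theta|^2/2$; see \eqref{eq:Q} below. In a regular identifiable model, Assumption~\ref{ass:id} therefore holds for every classifier that is accurate enough in this sense.

From now on, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $d,L,\mu$ and $\alpha$. In particular, the bounds apply to classifiers that change with $n$.

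\subsection{Coverage at Every Parameter Value}

\begin{thm}\label{thm:local}
Under Assumptions~\ref{ass:reg} and~\ref{ass:id}, for every $n\ge1$,
\[
c\,\big\{n^{-d/2}+\Delta(s)\big\}\ \le\ V_n^{\rm valid}\ \le\ C\,\big\{n^{-d/2}+\Delta(s)\big\}.
\]
The upper bound is attained by \BFF{} with exact critical values and a prior proportional to $e^{-nu}$, for some $u\in C^1(\Theta)$ that may depend on $n$. If $d=1$, one may take $u'=s$.
\end{thm}

Thus valid level sets attain the parametric order if and only if $s$ lies within $O(n^{-1/2})$ of a gradient in $L^d$. The lower bound also applies to estimated critical values, conditionally on the calibration sample. It suffices that coverage be bounded below by some positive constant, which then replaces $1-\alpha$.

Theorem~\ref{thm:local} can be related to the integrated odds loss $\mathcal L=\iint(\widehat\Od-\Od)^2\,dG\,dt$ of \cite{lf2i}. Suppose that both odds are bounded away from zero and infinity, and that the Fisher information is bounded. Put $e=\log(\widehat\Od/\Od)$, and suppose that $u(t)=\E_te(\X;t)$ is $C^1$ and may be differentiated under the integral. Then
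\[
\nabla u(t)-s(t)=\E_t\big[e(\X;t)\,\nabla\log p(\X|t)\big].
\]
For $d\ge2$, the Cauchy--Schwarz inequality and the boundedness of $e$ give $\Delta(s)=O(\mathcal L)$. Hence $V_n^{\rm valid}=O(n^{-d/2}+\mathcal L)$, uniformly in $n$.

\subsection{Coverage on Average}

Average coverage allows the analyst to give up a small part of $\Theta$. The next theorem shows that this helps a great deal, even when the curl is the same everywhere.

\begin{thm}\label{thm:avg}
Let Assumptions~\ref{ass:reg} and~\ref{ass:id} hold, with $d\ge2$ and $s\in C^1(\Theta)$. Let $\kappa>0$ and $n\ge1$.
\begin{itemize}
\item[(a)] If $\|\Omega\|\le\kappa$ on $\Theta$, then $V_n^{\rm avg}\le C\big(n^{-d/2}+e^{-c/\sqrt\kappa}\big)$.
\item[(b)] If $|\Omega_{ij}|\ge\kappa$ on $\Theta$ for some pair $i,j$, then $V_n^{\rm avg}\ge c\big(n^{-d/2}+e^{-C/\sqrt\kappa}\big)$.
\end{itemize}
\end{thm}

The set in (a) has zero coverage on a grid of thin strips, placed at a number of dyadic scales of order $\kappa^{-1/2}$. Part (b) shows that no arrangement of the uncovered parameters does essentially better. A local version of (b) gives the following.

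\begin{Corollary}\label{cor:zero}
Fix a classifier that satisfies Assumptions~\ref{ass:reg} and~\ref{ass:id}, with $s\in C^1(\Theta)$. If $R_n$ are level sets based on $n$ observations and $V(R_n)\to0$, then
\[
\int_{\{\Omega\neq0\}}\P_\theta(\theta\in R_n)\,d\theta\longrightarrow0 .
\]
\end{Corollary}

\subsection{Power of \ACORE{}, \BFF{} and Their Corrections}

\begin{thm}\label{thm:stat}
Let Assumptions~\ref{ass:reg} and~\ref{ass:id} hold. For either statistic in \eqref{eq:T} and every $n\ge1$:
\begin{itemize}
\item[(a)] If $v$ is $K$-Lipschitz, then $V(R_v)\le C_K\big(n^{-d/2}+\int|s-v|^d\big)$, where $C_K$ also depends on $K$. In particular, $V(R_s)\le Cn^{-d/2}$.
\item[(b)] There is $\varepsilon_0=\varepsilon_0(d,L,\mu,\alpha)>0$ such that, if $s$ is $\varepsilon_0$-Lipschitz and $|s|\le\varepsilon_0$, then $V(R_0)\ge c\big(n^{-d/2}+\int|s|^d\big)$.
\end{itemize}
\end{thm}

For accurate classifiers, maximizing and averaging thus give the same order $n^{-d/2}+\int|s|^d$. The order $n^{-d/2}$ attained by $R_s$ is optimal among all confidence sets, including those that use the true likelihood (Lemma~\ref{lem:reduce}(a)).

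\section{Example: Gaussian Mean with a Quadratic Classifier}\label{sec:example}

Let $F_\theta=N(\theta,I_d)$, and let $G$ be the marginal law of $\X$. Suppose that the odds are learned by quadratic discriminant analysis (QDA) on $(t,\x)$ from $B$ independent labeled simulations. QDA is the classifier used in the counting experiment of \cite{lf2i}. The learned log-odds have the form
\[
\ell(\x;t)=t^\top\!A\x+f_1(t)+f_2(\x),
\]
with $f_1$ and $f_2$ quadratic. Writing $\bar\X$ for the sample mean, we find
\[
s(\theta)=A\theta+\nabla f_1(\theta),\quad \Omega=A^\top-A,\quad
Q(\theta,t)=\tfrac12(t-\theta)^\top\!A(t-\theta),\quad \xi=|A(\bar\X-\theta)| .
\]
Put $\kappa=\|A-A^\top\|$. As a function of $A$, the quantity $\Delta(s)^{1/d}$ is a seminorm that vanishes exactly on symmetric matrices. It is therefore comparable to $\kappa$.

The matrix $A$ is the $(t,\x)$ block of $\widehat\Sigma_0^{-1}-\widehat\Sigma_1^{-1}$, where $\widehat\Sigma_0$ and $\widehat\Sigma_1$ are the sample covariances of the reference and simulator classes. As $B\to\infty$, we have $A\to I$ and $\nabla^2f_1\to-I$. Both assumptions then hold, with constants depending only on $d$, with probability tending to one.

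By the delta method, $\sqrt B(A-I)$ has a Gaussian limit, which is a sum of independent contributions from the two classes. In the reference class $t$ and $\x$ are independent, and its contribution has independent nondegenerate entries. So for $d\ge2$, $\kappa$ is of exact order $B^{-1/2}$ in probability. Our theorems give the following orders of volume, in probability over the training sample.

\begin{center}
\begin{tabular}{lcc}
\hline
 & $d=1$ & $d\ge2$\\
\hline
Best valid level set & $n^{-1/2}$ & $n^{-d/2}+B^{-d/2}$\\
Best level set with average coverage & $n^{-1/2}$ & $n^{-d/2}+\exp(-\text{order }B^{1/4})$\\
Path-corrected set $R_s$ & $n^{-1/2}$ & $n^{-d/2}$\\
\hline
\end{tabular}
\end{center}

When $A$ is invertible, the function $t\mapsto\ell_n(t)$ determines the sufficient statistic $\bar\X$. This classifier has lost no information, so the floor is due entirely to the use of level sets.

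\section{Conclusions and Discussion}\label{sec:conclusion}

\paragraph{Validity and power}
The calibration step of LF2I adjusts the learned log-likelihood by one number at each parameter value, while the score bias has $d$ components there. Theorem~\ref{thm:local} quantifies the loss caused by this mismatch. One consequence is that success in repairing a learned likelihood on a one-parameter problem is weak evidence about problems with several parameters.

\paragraph{Diagnostics}
A coverage diagnostic cannot reveal the floor, because the sets in Theorem~\ref{thm:local} are valid. The field $s$ can be estimated from simulations without the true likelihood. Its size indicates the sample size at which \ACORE{} and \BFF{} stop improving. Its distance from the gradients indicates whether a change of prior can help.

\paragraph{Limitations}
Our constants are not sharp, and we do not track their dependence on $d$. The upper bounds use exact critical values, and the optimal weights use knowledge of $s$. We have not counted the simulations needed to estimate either. The lower bounds do not cover data-dependent weights, or Wald-type statistics such as that of \cite{waldo}. We treat joint confidence sets for $\theta$, and leave nuisance parameters open.

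\subsection{Related Work}\label{sec:related}

\paragraph{Simulation-based inference}
Dalmasso et al.\ \cite{lf2i} bound the power loss of \BFF{} by the odds loss when the classifier sees the whole data set. They also show that \ACORE{} attains the power of the likelihood ratio test as $B\to\infty$, for fixed $n$ and finite $\Theta$. Zhao \cite{zhao} studies the calibration of a fixed statistic under a finite simulation budget. Benevedes and Thaler \cite{wifi} point out that the maximizer of a learned likelihood is generally inconsistent, and propagate training uncertainty in a well-specified ensemble. Shen and Kuusela \cite{shen} use score information to improve the training of the ratio.

The closest work in this area is by Jiang, Wang and Yang \cite{jiang}. They identify the mean of a learned single-observation score as the source of error accumulation, and subtract a regression estimate of it before Langevin sampling. Our correction uses the same regression. Their guarantees are upper bounds on the error of a posterior approximation. Theorems~\ref{thm:local} and~\ref{thm:avg} instead give matching bounds over all recalibrations of a given learned likelihood.

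\paragraph{Estimating functions}
Centering a score and integrating it to obtain an adjusted likelihood goes back at least to McCullagh and Tibshirani \cite{mct}. Our prior for $d=1$ is an instance of that idea. It is classical that an estimating function for several parameters may have no potential \cite{limc}, and path integrals have been used in place of log-likelihood ratios \cite{hanfelt}. Section~\ref{sec:corrected} adapts this device to learned odds. Indirect inference \cite{gmr} offers another way out of the class \eqref{eq:level}, by re-indexing the auxiliary model.

Whether some $b$ makes $\theta$ maximize $\E_\theta\ell(\X;t)-b(t)$ for every $\theta$ is formally an implementability problem. Rochet \cite{rochet} characterized such problems by cyclical monotonicity. That characterization decides whether an exact adjustment exists. Our results give the volume that must be paid when it does not.

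\paragraph{Analysis}
Our proofs measure the set of pairs at which $b(y)-b(x)$ differs from $s[x,y]$ by more than a multiple of $|x-y|^2$. For $s=0$ this is a case of the functional of Brezis, Van Schaftingen and Yung \cite{bvy}, and \eqref{eq:bvy} is a version of their upper bound. Gobbino and Picenni \cite{gp} prove an asymptotic lower bound for that functional by a dyadic argument. Lemma~\ref{lem:rigid} is nonasymptotic, allows $s$ to have curl, and constructs an approximating potential by a Whitney-type partition of unity \cite{stein}.

The construction for Theorem~\ref{thm:avg}(a) is in the spirit of Alberti's Lusin theorem for gradients \cite{alberti} and the examples of Balogh \cite{balogh}. Lemma~\ref{lem:loop} is a quantitative relative of the pure unrectifiability of the Heisenberg group \cite{ak}. The proofs below do not rely on these results.

\appendix

\section{From Coverage to Pairs of Parameters}\label{app:reduce}

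Write $\Ball(x,\rho)=\{y\in\Theta:|y-x|<\rho\}$. For $x\in\Theta$ and $\rho\le1$, its volume is comparable to $\rho^d$. By Assumption~\ref{ass:reg}, $s$ is $2L$-Lipschitz and $\E_\theta\xi\le L/\sqrt n$. With $\theta_z=\theta+z(t-\theta)$,
\begin{equation}\label{eq:Q}
Q(\theta,t)=\int_0^1\{m(\theta_z,\theta_z)-m(\theta,\theta_z)\}\cdot(t-\theta)\,dz\le\frac L2|t-\theta|^2 .
\end{equation}
In particular, $\mu\le L/2$. Integrating $\nabla\ell_n$ along the same segment gives
\begin{equation}\label{eq:basic}
\ell_n(t)-\ell_n(\theta)=s[\theta,t]-Q(\theta,t)+Z(t),\qquad|Z(t)|\le\xi\,|t-\theta| .
\end{equation}
For points $x,y$ at which $b$ is finite, define
\[
\omega(x,y)=s[x,y]-b(y)+b(x),\qquad E_b=\{(x,y):|\omega(x,y)|>L|x-y|^2\}.
\]
The function $\omega$ is antisymmetric. Its sum along a closed polygon is the \emph{circulation} of $s$, that is, the integral of $s$ around the polygon.

\begin{Lemma}\label{lem:reduce}
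Let $R$ be a confidence set, let $0<\gamma<1$, and put $S=\{\theta:\P_\theta(\theta\in R)\ge\gamma\}$. With $C=C(d,L,\gamma)$:
\begin{itemize}
\item[(a)] $|S|\,n^{-d/2}\le CV(R)$;
\item[(b)] if $R$ has the form \eqref{eq:level}, then $|E_b\cap S^2|\le C\{V(R)+n^{-d/2}\}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Let $t\in S$ and $\theta\in\Ball(t,n^{-1/2})$. The data processing inequality for the event $\{t\in R\}$ gives
\[
L\ge n\,\mathrm{KL}(F_t,F_\theta)\ge\gamma\log\frac1{\P_\theta(t\in R)}-\log2 .
\]
So $\P_\theta(t\in R)\ge e^{-(L+\log2)/\gamma}$. Integrate over these pairs $(t,\theta)$.

(b) The function $b$ is finite on $S$. Fix $\theta\in S$. By Markov's inequality, the event $\{\theta\in R,\ \xi\le2L/(\gamma\sqrt n)\}$ has probability at least $\gamma/2$. Suppose that $t\in S$ satisfies $h:=|t-\theta|\ge4/(\gamma\sqrt n)$ and $\omega(\theta,t)>Lh^2$. On that event $|Z(t)|\le Lh^2/2$, so \eqref{eq:Q} and \eqref{eq:basic} give
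\[
\ell_n(t)-b(t)>\ell_n(\theta)-b(\theta)\ge a(\D).
\]
Hence $\P_\theta(t\in R)\ge\gamma/2$, and such pairs $(\theta,t)$ have measure at most $2V(R)/\gamma$. By antisymmetry, the same bound holds with $\omega(\theta,t)<-Lh^2$. The pairs with $h<4/(\gamma\sqrt n)$ have measure at most $Cn^{-d/2}$.
\end{proof}

\section{Constructing a Potential}\label{app:rigid}

The next lemma turns an arbitrary $b$ with small $|E_b|$ into a smooth function whose gradient is close to $s$.

\begin{Lemma}\label{lem:rigid}
Let $b:\Theta\to\R$ and $0<\delta\le1$. There are a smooth function $u$ and a $1$-Lipschitz function $r:\Theta\to[\delta,1]$ such that, with $C=C(d,L)$:
\begin{itemize}
\item[(i)] $|s-\nabla u|\le Cr$ on $\Theta$;
\item[(ii)] $\int r^d\le C(|E_b|+\delta^d)$;
\item[(iii)] $|u(x)|\le\sup_{\Ball(x,2r(x))}|b|+Cr(x)\{|s(x)|+r(x)\}$ for all $x\in\Theta$.
\end{itemize}
\end{Lemma}

\begin{proof}
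\emph{Step 1: a local scale.} Let $\varepsilon\in(0,1)$ be a constant depending only on $d$, to be fixed in Step 3. Call a ball $\Ball=\Ball(z,\rho)$, with $z\in\Theta$ and $\rho\le1$, \emph{heavy} if
\begin{equation}\label{eq:heavy}
\big|\{(y,y')\in E_b\cap\Ball^2:\ |y-y'|\ge\varepsilon\rho\}\big|>\varepsilon^d\rho^{2d}.
\end{equation}
If such a ball is not heavy, then counting the close pairs as well gives
\begin{equation}\label{eq:light}
|E_b\cap\Ball^2|\le C_d\,\varepsilon^d\rho^{2d}.
\end{equation}
Define
\[
r(x)=\max\Big\{\delta,\ \sup_{\Ball(z,\rho)\text{ heavy}}\big(\rho-|x-z|\big)\Big\}.
\]
This function is $1$-Lipschitz and takes values in $[\delta,1]$.

If $r(x)>\delta$, then $x$ lies in a heavy ball of radius $\rho\ge r(x)/2$. Every pair counted in \eqref{eq:heavy} has $|y-y'|\le2\rho$ and $|x-y|\le2\rho\le2|y-y'|/\varepsilon$. Therefore
\[
\iint_{E_b}\frac{\mathbf 1\{|x-y|\le2|y-y'|/\varepsilon\}}{|y-y'|^d}\,dy\,dy'
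\ \ge\ \frac{\varepsilon^d\rho^{2d}}{(2\rho)^d}\ \ge\ \Big(\frac{\varepsilon\,r(x)}4\Big)^d .
\]
The integral of the left side over $x$ is at most $C_d\,\varepsilon^{-d}|E_b|$. This proves (ii).

If $\max r>1/2$, then $\int r^d\ge c_d$. In that case (i)--(iii) hold with $r$ replaced by $1$ and $u(x)=s(0)\cdot x$. So assume that $r\le1/2$.

\emph{Step 2: local affine functions.} Apply the Vitali covering lemma to the Euclidean balls with center $z\in\Theta$ and radius $r(z)/20$. It gives finitely many centers $z_j$, with $r_j=r(z_j)$, such that the balls of radius $r_j/20$ are disjoint and those of radius $r_j/4$ cover $\Theta$. Put $\Ball_j=\Ball(z_j,r_j/2)$. If $x\in\Ball_j$, then
\[
\tfrac23r(x)\le r_j\le2r(x)\qquad\text{and}\qquad\Ball_j\subset\Ball(x,2r(x)).
\]
By disjointness of the small balls, each $x$ lies in at most $C_d$ of the $\Ball_j$. Normalizing bump functions then gives a smooth partition of unity $(\varphi_j)$ on $\Theta$, with $\varphi_j$ supported in $\Ball_j$ and $\sum_j|\nabla\varphi_j(x)|\le C_d/r(x)$.

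Let $\beta_j$ be a median of $b(y)+s[y,z_j]$ for $y$ uniform on $\Ball_j$, and set
\[
u_j(x)=\beta_j+s(z_j)\cdot(x-z_j),\qquad u=\sum_j\varphi_ju_j .
\]
On $\Ball_j$ we have $|u_j|\le\sup_{\Ball_j}|b|+r_j\sup_{\Ball_j}|s|$, which gives (iii).

\emph{Step 3: neighboring functions agree.} Let $x\in\Ball_i\cap\Ball_j$. The ball $\Ball(x,2r(x))$ is not heavy, since otherwise $r(x)\ge2r(x)$. By the definition of a median, the set
\[
\{y\in\Ball_i:b(y)+s[y,z_i]\ge\beta_i\}\times\{y'\in\Ball_j:b(y')+s[y',z_j]\le\beta_j\}
\]
has measure at least $|\Ball_i||\Ball_j|/4\ge c_d\,r(x)^{2d}$. Fix $\varepsilon$ so small that this exceeds the bound \eqref{eq:light} for $\rho=2r(x)$. The set then contains a pair $(y,y')\notin E_b$, and for this pair
\begin{align*}
\beta_i-\beta_j&\le\omega(y,y')-s[y,y']+s[y,z_i]-s[y',z_j]\\
&\le s(x)\cdot(z_i-z_j)+Cr(x)^2 .
\end{align*}
In the last line we used $|\omega(y,y')|\le16Lr(x)^2$, and replaced $s$ by the constant $s(x)$ on three segments inside $\Ball(x,2r(x))$. It follows that $u_i(x)-u_j(x)\le Cr(x)^2$. By symmetry, $|u_i(x)-u_j(x)|\le Cr(x)^2$.

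Finally, fix $i$ with $x\in\Ball_i$. Since $\sum_j\nabla\varphi_j=0$,
\[
\nabla u(x)-s(x)=\sum_j\varphi_j(x)\{s(z_j)-s(x)\}+\sum_j\{u_j(x)-u_i(x)\}\nabla\varphi_j(x).
\]
Both sums have norm at most $Cr(x)$, which proves (i).
\end{proof}

We will also need to reduce a Lipschitz constant at a bounded cost in $L^d$.

\begin{Lemma}\label{lem:major}
Let $r:\Theta\to[0,K]$ be $K$-Lipschitz, and let $\eta>0$. The function $r_\eta(x)=\max_y\{r(y)-\eta|x-y|\}$ is $\eta$-Lipschitz and satisfies $r_\eta\ge r$ and $\int r_\eta^d\le C(d,K,\eta)\int r^d$.
\end{Lemma}

\begin{proof}
Only the last claim needs proof. Let $y$ attain the maximum for $x$. Then $r(y)\ge r_\eta(x)\ge0$ and $|x-y|\le r(y)/\eta$. Every $z\in\Ball(y,r(y)/(2K))$ has $r(z)\ge r(y)/2$, and hence $|x-z|\le Mr(z)$ with $M=2/\eta+1/K$. So
\[
r_\eta(x)^d\le C(d,K)\,\big|\{z\in\Theta:|x-z|\le Mr(z)\}\big| .
\]
Integrate over $x$ and use Fubini's theorem.
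\end{proof}

\section{Proofs for Valid Confidence Sets}\label{app:valid}

\begin{Lemma}\label{lem:upper}
Let $v$ be continuous, and suppose that $|s-v|\le r$ for a $K$-Lipschitz function $r$. For either statistic in \eqref{eq:T},
\[
V(R_v)\le C_K\Big(n^{-d/2}+\int r^d\Big).
\]
If $K\le\mu/16$, then also $|k|\le C(r^2+1/n)$ on $\Theta$.
\end{Lemma}

\begin{proof}
Let $\rho\ge r$ be any $\eta$-Lipschitz function, with $\eta\le\mu/16$. The constants in \eqref{eq:H}--\eqref{eq:k} do not depend on $\eta$. Fix $\theta$, and write
\[
w=s-v,\qquad\delta=n^{-1/2},\qquad q=\rho(\theta)+\xi,\qquad h=|t-\theta| .
\]
By \eqref{eq:basic}, $H(\theta,t)=w[\theta,t]-Q(\theta,t)+Z(t)$. Since $|w[\theta,t]|\le(\rho(\theta)+\eta h)h$,
\begin{equation}\label{eq:H}
-qh-Lh^2\le H(\theta,t)\le qh-\frac\mu2h^2\le\frac{q^2}\mu-\frac\mu4h^2 .
\end{equation}
Taking the supremum, or evaluating a Gaussian integral, gives $T(\theta)\le C(q^2+\delta^2)$.

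Next let $t'\in\Ball(\theta,\delta)$. Then $H(t,t')$ equals $H(\theta,t')-H(\theta,t)$ minus the circulation of $v=s-w$ around the triangle $t,t',\theta$. The circulation of $s$ is unchanged if we subtract the constant $s(\theta)$. Comparing the integrands on the segments from $t$ to $t'$ and from $t$ to $\theta$ then bounds it in absolute value by
\[
2L\delta(h+\delta)+2Lh\delta+2L\delta^2=4L\delta(h+\delta).
\]
The circulation of $w$ is at most $2(h+\delta)\{\rho(\theta)+\eta(h+\delta)\}$ in absolute value. With \eqref{eq:H}, these bounds give
\[
H(t,t')\ge\frac\mu4h^2-C(q+\delta)h-C(q^2+\delta^2).
\]
Both statistics satisfy $T(t)\ge\inf_{t'\in\Ball(\theta,\delta)}H(t,t')-C\delta^2$. Hence
\begin{equation}\label{eq:Tlow}
T(t)\ge\frac\mu8h^2-C(q^2+\delta^2).
\end{equation}
In particular, $|T(\theta)|\le C(q^2+\delta^2)$. By Markov's inequality, $\xi\le C\delta$ with probability greater than $\max(\alpha,1-\alpha)$. Therefore
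\begin{equation}\label{eq:k}
|k(\theta)|\le C_1\{\rho(\theta)^2+\delta^2\}\qquad\text{for all }\theta .
\end{equation}
Taking $\rho=r$ proves the second claim.

For the first claim, fix $\eta\le\mu/16$ with $2C_1\eta^2\le\mu/16$. By \eqref{eq:k},
\[
k(t)\le2C_1\{\rho(\theta)^2+\delta^2\}+\frac\mu{16}h^2 .
\]
Comparing this with \eqref{eq:Tlow}, we see that every $t\in R_v$ has $|t-\theta|\le C\{\rho(\theta)+\xi+\delta\}$. By Assumption~\ref{ass:reg}(b), $V(R_v)\le C(n^{-d/2}+\int\rho^d)$. If $\int r^d\ge1$, the claim is trivial because $V\le1$. Otherwise $r\le1+K\sqrt d$, and we take $\rho=r_\eta$ from Lemma~\ref{lem:major}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Lower bound.} Let $R$ be a valid level set. Apply Lemma~\ref{lem:reduce} with $\gamma=1-\alpha$, so that $S=\Theta$ and $b$ is finite. It gives $n^{-d/2}+|E_b|\le CV(R)$. Lemma~\ref{lem:rigid} with $\delta=n^{-1/2}$ then gives
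\begin{equation}\label{eq:lower}
\Delta(s)\le\int|s-\nabla u|^d\le C\int r^d\le C(|E_b|+n^{-d/2})\le CV(R).
\end{equation}

\emph{Upper bound.} If $d=1$, apply Lemma~\ref{lem:upper} with $v=s=u'$ and $r=0$.

Let $d\ge2$. Choose $u_0\in C^1(\Theta)$ such that $f=|s-\nabla u_0|$ satisfies $\int f^d\le\Delta(s)+n^{-d/2}$, and extend $f$ by zero outside $\Theta$. For a unit vector $e$, put
\[
M_ef(x)=\sup_{h>0}\frac1h\int_0^hf(x+ze)\,dz .
\]
The one-dimensional Hardy--Littlewood maximal operator is bounded on $L^d(\R)$ for $d>1$ \cite[Chapter I]{stein}. Applied on each line parallel to $e$, this gives $\int(M_ef)^d\le C\int f^d$. If $(x,x+he)\in E_{u_0}$, then $Lh^2<hM_ef(x)$. Polar coordinates therefore give
\begin{equation}\label{eq:bvy}
|E_{u_0}|\le\int_{|e|=1}\int\frac{(M_ef(x))^d}{d\,L^d}\,dx\,de\le C\int f^d .
\end{equation}
Apply Lemma~\ref{lem:rigid} with $b=u_0$ and $\delta=n^{-1/2}$. It gives a smooth $u$ and a $1$-Lipschitz $r$ with $|s-\nabla u|\le Cr$ and $\int r^d\le C\{\Delta(s)+n^{-d/2}\}$. By Lemma~\ref{lem:upper}, the valid level set $R_{\nabla u}$ has the required volume.
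\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Part (a) is Lemma~\ref{lem:upper} with $r=|s-v|$.

For (b), take $\varepsilon_0\le\mu/16$. The constants below do not depend on $\varepsilon_0$. The set $R_0$ is a valid level set with $b=-k$, and Lemma~\ref{lem:upper} gives $|b|\le C(|s|^2+1/n)$. Let $u$ and $r$ be as in \eqref{eq:lower}. Since $r\ge n^{-1/2}$, Lemma~\ref{lem:rigid}(iii) gives $|u|\le C_2(|s|^2+r^2)$. Put $M=32\sqrt d\,C_2$, and require also that $M\varepsilon_0\le1/(2\sqrt d)$.

Fix $x$ with $\sigma=|s(x)|>0$, and choose $i$ with $|s_i(x)|\ge\sigma/\sqrt d$. Since $M\sigma\le1/2$, there is a point $y\in\Theta$ at distance $M\sigma$ from $x$ along the $i$th axis. On the segment between them, $|s-s(x)|\le\sigma/(2\sqrt d)$. So $|s|\le2\sigma$ there, and $s_i$ has constant sign and modulus at least $\sigma/(2\sqrt d)$. Let $r^*$ be the maximum of $r$ on the segment. Then
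\[
16C_2\sigma^2=\frac{M\sigma^2}{2\sqrt d}\le|s[x,y]|\le|u(x)|+|u(y)|+CM\sigma r^*\le8C_2\sigma^2+2C_2(r^*)^2+CM\sigma r^* .
\]
Hence $r^*\ge c_3\sigma$ for a constant $c_3>0$. With $\eta=c_3/(2M)$, it follows that $r_\eta(x)\ge r^*-\eta M\sigma\ge c_3\sigma/2$. Lemma~\ref{lem:major} and \eqref{eq:lower} now give $\int|s|^d\le C\int r^d\le CV(R_0)$. Lemma~\ref{lem:reduce}(a) supplies the term $n^{-d/2}$.
\end{proof}

\section{Proofs for Average Coverage}\label{app:avg}

\begin{proof}[Proof of Theorem~\ref{thm:avg}(a)]
Put $g=\sqrt{2d\kappa/\mu}$ and $J=\lfloor\alpha/(4dg)\rfloor$. It suffices to show that $V_n^{\rm avg}\le C(n^{-d/2}+2^{-dJ})$. This is trivial if $J=0$, so assume that $J\ge1$. Then $g\le1$.

\emph{The weight.} Let $S$ be the set of $x\in\Theta$ whose coordinates are all at distance at least $g2^{-j}$ from $2^{-j}\mathbb Z$, for each $j=1,\dots,J$. Then $|S|\ge1-2dgJ\ge1-\alpha/2$. For $x\in S$, let $z_j(x)$ be the center of the dyadic cube of side $2^{-j}$ that contains $x$. Define
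\[
b(x)=\sum_{j=1}^Js[z_{j-1}(x),z_j(x)]+s[z_J(x),x]\quad\text{on }S,\qquad b=\infty\quad\text{off }S .
\]

Let $x,y\in S$, and let $j\le J$ be the last generation in which they share a cube. Then $\omega(x,y)$ is the circulation of $s$ around a closed polygon in that cube. The polygon runs from the center to $x$ through the points $z_i(x)$, then to $y$, and then back through the points $z_i(y)$. Its length is at most $2\sqrt d\,2^{-j}$. Joining each edge to the center gives triangles of total area at most $d4^{-j}$. By Stokes' theorem,
\[
|\omega(x,y)|\le d\kappa4^{-j}=\frac\mu2\,g^24^{-j}.
\]
If $j<J$, a dyadic hyperplane of generation $j+1$ separates $x$ from $y$, so $|x-y|\ge g2^{-j}$. In all cases, therefore,
\[
|\omega(x,y)|\le\frac\mu2|x-y|^2+\mu4^{-J}.
\]

\emph{The threshold.} Let $f=\ell_n-b$ and $k_0=4L^2/(\mu\alpha^2n)+\mu4^{-J}$. Fix $\theta\in S$. The event $\{\xi\le2L/(\alpha\sqrt n)\}$ has probability at least $1-\alpha/2$. On this event, \eqref{eq:basic} gives, for $t\in S$ and $h=|t-\theta|$,
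\[
f(t)-f(\theta)\le\mu4^{-J}-\frac\mu2h^2+\xi h\le k_0-\frac\mu4h^2 .
\]
So the set $R'=\{t\in S:f(t)\ge\sup_Sf-k_0\}$ contains $\theta$ and lies within distance $\sqrt{8k_0/\mu}$ of it. Let $V_0$ be the volume of a Euclidean ball of this radius. Report $R'$ if $|R'|\le V_0$, and otherwise report the empty set by taking $a(\D)=\infty$.

The result is a level set with average coverage at least $(1-\alpha/2)^2\ge1-\alpha$. Its volume never exceeds $V_0\le C(n^{-d/2}+2^{-dJ})$.
\end{proof}

For the lower bound, we show that any set of positive measure nearly contains a rectangular loop at some scale that is not too small.

\begin{Lemma}\label{lem:loop}
Let $s\in C^1(\Theta)$, and let $U\subset\Theta$ be an axis-parallel cube on which $|\Omega_{ij}|\ge\kappa>0$ for some pair $i,j$. Let $S\subset U$ satisfy $|S|\ge\gamma|U|$, where $0<\gamma<1$, and let $b$ be finite on $S$. Then
\[
|E_b\cap S^2|\ge c\,|U|^2e^{-C/\sqrt\kappa},
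\]
where $c$ and $C$ depend only on $d$, $L$ and $\gamma$.
\end{Lemma}

\begin{proof}
If $U=x_0+\zeta\Theta$, replace $s$ and $b$ by $s(x_0+\zeta\,\cdot)/\zeta$ and $b(x_0+\zeta\,\cdot)/\zeta^2$. This preserves the Lipschitz constant, the curl and the inequality that defines $E_b$. So we may take $U=\Theta$ and $(i,j)=(1,2)$. Note that $\kappa\le4L$.

Put $\lambda=(\gamma/4)^4/7$ and $\varepsilon=c_0\sqrt\kappa$. The constant $c_0=c_0(d,L,\gamma)$ will be fixed at the end, and is small enough that $\varepsilon^2\le\lambda$. Let $W_0$ be the least power of two with $W_0\ge\varepsilon^{-2}$, and set
\[
J=\lceil64/(\gamma\varepsilon)\rceil,\qquad N=2^JW_0\le e^{C/\sqrt\kappa}.
\]
We suppose that $|E_b\cap S^2|<(\gamma/2)^2N^{-2d}$ and derive a contradiction.

\emph{Step 1: discretization.} Divide $\Theta$ into $N^d$ equal cubic cells. Call a cell \emph{occupied} if $S$ fills at least a fraction $\gamma/2$ of it. At least a fraction $\gamma/2$ of the cells are occupied. In each occupied cell, independently choose a uniform point of $S$. The expected number of pairs of chosen points that lie in $E_b$ is at most $(2N^d/\gamma)^2|E_b\cap S^2|<1$. Fix a choice with no such pair. Fix also an $N\times N$ layer of cells, parallel to the first two axes, with at least $\gamma N^2/2$ occupied cells.

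\emph{Step 2: a scale with small gaps.} A \emph{gap} is a maximal run of unoccupied cells in a row or column of the layer. Its length $g$ is its number of cells. The lengths of all gaps sum to at most $2N^2$. For a power of two $W$, call an occupied cell \emph{$W$-rough} if $\sum g^2>\varepsilon^2W^2$, where the sum is over the gaps along its row and its column that come within $W$ cells of it.

Each gap enters this sum for at most $2W$ occupied cells. So the number of $W$-rough cells is at most
\[
\sum_{\rm gaps}2W\min\Big\{1,\frac{g^2}{\varepsilon^2W^2}\Big\}.
\]
Summing two geometric series shows that the total over all powers of two is at most $\sum_{\rm gaps}8g/\varepsilon\le16N^2/\varepsilon$. Hence for some $W\in\{W_0,2W_0,\dots,2^{J-1}W_0\}$ there are at most $\gamma N^2/4$ cells that are $W$-rough. Fix this $W$, and call the other occupied cells \emph{good}.

\emph{Step 3: a rectangle.} Some $W\times W$ block has a fraction at least $\gamma/4$ of good cells. Consider the $W^4$ ordered choices of two rows and two columns of this block, with repetition allowed. By two applications of the Cauchy--Schwarz inequality, at least $(\gamma/4)^4W^4=7\lambda W^4$ choices have all four intersections good. Since $\lambda W\ge1$, at most $2W^3(2\lambda W+1)\le6\lambda W^4$ choices have their two rows or their two columns within $\lambda W$ of each other. So there is a rectangle with four good corners and side lengths between $\lambda W$ and $W$ cells.

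\emph{Step 4: its circulation.} List the occupied cells on the boundary of the rectangle in cyclic order. Let $x_l$ be their chosen points, $y_l$ their centers, and $g_l\ge0$ the number of unoccupied cells between cell $l$ and cell $l+1$. The corners are good and $W\ge\varepsilon^{-2}$, so
\[
\sum_l(g_l+1)^2\le8\varepsilon^2W^2+8W\le16\varepsilon^2W^2 .
\]
No pair of chosen points lies in $E_b$, and $|x_{l+1}-x_l|\le C(g_l+1)/N$. Thus
\[
\Big|\sum_ls[x_l,x_{l+1}]\Big|=\Big|\sum_l\omega(x_l,x_{l+1})\Big|\le C\varepsilon^2W^2/N^2 .
\]
The difference between $\sum_ls[x_l,x_{l+1}]$ and $\sum_ls[y_l,y_{l+1}]$ is the sum of the circulations around the quadrilaterals $x_l,x_{l+1},y_{l+1},y_l$. Since $s$ is $2L$-Lipschitz and constant fields have no circulation, each of these is at most $C(g_l+1)^2/N^2$ in absolute value.

The centers $y_l$ trace a planar rectangle of area at least $\lambda^2W^2/N^2$, on which $\Omega_{12}$ has constant sign. Stokes' theorem gives
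\[
\kappa\lambda^2\frac{W^2}{N^2}\le\Big|\sum_ls[y_l,y_{l+1}]\Big|\le C_4\,\varepsilon^2\frac{W^2}{N^2}=C_4c_0^2\,\kappa\frac{W^2}{N^2},
\]
where $C_4=C_4(d,L)$. This is a contradiction once $C_4c_0^2<\lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}(b)]
Let $R$ be a level set with average coverage, and take $\gamma=(1-\alpha)/2$. The set $S$ of Lemma~\ref{lem:reduce} satisfies $2\gamma\le|S|+\gamma$, so $|S|\ge\gamma$. That lemma gives $n^{-d/2}+|E_b\cap S^2|\le CV(R)$. Now apply Lemma~\ref{lem:loop} with $U=\Theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Up to a null set, $\{\Omega\ne0\}$ is a countable union of closed dyadic cubes with disjoint interiors, on each of which some entry of $\Omega$ does not vanish. By dominated convergence, it suffices to treat one such cube $U$.

Suppose that $\int_U\P_\theta(\theta\in R_n)\,d\theta\ge2\gamma|U|$ for some $\gamma>0$ and infinitely many $n$. For those $n$, the set $\{\theta\in U:\P_\theta(\theta\in R_n)\ge\gamma\}$ has measure at least $\gamma|U|$. Lemmas~\ref{lem:reduce}(b) and~\ref{lem:loop} then bound $V(R_n)+n^{-d/2}$ below by a positive constant. This contradicts $V(R_n)\to0$.
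\end{proof}

\end{document}
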